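\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\keywords}[1]{\par\vspace{0.5em}\noindent\textbf{Keywords:} #1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eR}{\widehat{\mathfrak{R}}_n^m}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\eps}{\bm{\varepsilon}}
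\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{A Short Proof of the Koopman-Based Generalization Bounds\\
for Multi-Task Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mohammadigohari, Di Fatta, Nicosia and Pardalos bounded the Rademacher
complexity of multi-task deep networks using Koopman operators on
vector-valued reproducing kernel Hilbert spaces. We obtain the bound from
one linear change of variables and the inequality $2ab\le a^2+b^2$, for both
invertible and injective weights. The output matrices enter through the
factor $(\sum_t\Tr\M_t)^{1/2}$, which we show to be optimal. The factor
printed in the original theorem is too small for some output matrices. We
determine for which matrices the printed theorem is true, and our bound
implies it for all of them.

\keywords{Deep learning $\cdot$ Generalization bounds $\cdot$ Multi-task
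learning.}
\end{abstract}

\section{Introduction}\label{sec:intro}
How well a neural network generalizes can be estimated through the Rademacher
complexity of its hypothesis class \cite{BM}. For networks with full-rank
weights, Hashimoto et al.\ \cite{H24} bounded this complexity by a product of
layer factors with the determinants of the weights in the denominator.
Mohammadigohari et al.\ \cite[Theorems 2 and 3]{src} carried the bound over to
$T$ tasks with output matrices $\M_1,\dots,\M_T$. Their argument, and the
later treatment in \cite{MBD}, rest on vector-valued reproducing kernel
Hilbert spaces (vvRKHSs). This paper gives a direct proof. We move the output
matrices from the network onto the random signs and then substitute twice
into the Fourier representation of a function: first an affine map, then the
sample.

The statement itself needs one correction. Put
\[
\tau\coloneqq\sum_{t=1}^T\Tr\M_t,\qquad
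U_0\coloneqq\sum_{t=1}^T\sqrt{\Tr\M_t}.
\]
The theorems of \cite{src} are printed with the task factor $T\sqrt{U_0}$,
whereas the proof given there ends with $TU_0$. The printed version is false
in general. We prove the bound with $\sqrt\tau$, leaving all other factors
unchanged. Our \textbf{contributions} are the following.

\begin{itemize}
\item \textbf{An Elementary Proof.} Theorem~\ref{thm:inv} is proved in two
short steps. It uses no complexity bound for kernel classes and no Gram
matrices. One pointwise inequality takes the place of the Cauchy--Schwarz,
H\"older, $\ell^p$ and Jensen steps in \cite{src}. The injective case follows
from the same two steps (Theorem~\ref{thm:inj}).

\item \textbf{No Loss of Strength.} Since $\sqrt\tau\le U_0$, our bound always
implies the one derived in the proof in \cite{src}, and gains a factor of at
least $T$. It implies the printed one whenever $\tau\le T^2U_0$.

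\item \textbf{The Optimal Task Factor.} For no choice of the output matrices
can $\sqrt\tau$ be lowered (Theorem~\ref{thm:sharp}). Hence the printed
theorems hold exactly when $\tau\le T^2U_0$ (Corollary~\ref{cor:printed}).
The proof of the upper bounds does not depend on this part.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim}
fixes the definitions. Section~\ref{sec:main} contains the bounds and their
proofs, and Section~\ref{sec:concl} closes with an open question.

\section{Related Works}\label{sec:related}
\textbf{Koopman-based generalization bounds:} Unlike norm-based bounds such
as \cite{BFT,GRS}, the bound of \cite{H24} depends on all singular values of
each weight matrix. The idea of following a Sobolev norm through the layers,
and the change of variables that produces the determinant, are due to
\cite{H24}. Our first step is that computation, done for a weight and its
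bias together. The work closest to ours is \cite[Theorems 1 and 2]{MBD}. It
treats one positive definite output matrix $\M$, bounds shifts, linear maps
and activations separately, and combines them with a vvRKHS evaluation
estimate. The factor $\sqrt{\Tr\M}$ appears there and in
\cite[Lemma 1]{comp}, so we do not claim the form of the upper bound as new.
What we add is the shorter route to it and its optimality.\\[4pt]
\noindent\textbf{Multi-task learning and kernel classes:} The Rademacher
bound for a ball of a reproducing kernel Hilbert space is in \cite{BM}, with
vector-valued versions in \cite{SML,Maurer}. Our second step proves directly
the case that is needed, using three known devices. Task matrices are absorbed
into a linear feature map in \cite{EMP}. Rademacher sums are expanded in
Fourier modes in, for example, \cite{Lu}. Young's inequality with a free
parameter separates the supremum from the signs in \cite{KST}. The exact
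complexity of a trace-norm ball of multi-task predictors is computed in
\cite{M26}. Our lower bound concerns a different class, in which the final
map is fixed and only the layer parameters vary.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of a real or complex vector,
$\|\W\|$ for the operator norm and $\ran\W$ for the range. The transpose
$\top$ involves no complex conjugation. Throughout,
$w_s(\om)\coloneqq(1+|\om|^2)^s$.

\subsection{Vector-valued Rademacher complexity}
\begin{definition}
Let $\F$ be a class of maps $\mathcal X\to\R^m$, let
$\x_1,\dots,\x_n\in\mathcal X$, and let $\eps_1,\dots,\eps_n$ be independent
and uniform on $\{-1,1\}^m$. The empirical Rademacher complexity of $\F$ is
\[
\eR(\F)\coloneqq\frac1n\,\E\sup_{f\in\F}
\Big|\sum_{i=1}^n\eps_i^\top f(\x_i)\Big|.
\]
\end{definition}
Our upper bounds hold for every sample, so they also bound the expected
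complexity.

\subsection{Sobolev spaces and Koopman operators}
Let $V$ be a finite-dimensional real Euclidean space and let $s>d/2$, so that
$1/w_s$ is integrable on $\R^d$. The Sobolev space $H^s(\R^d,V)$ consists of
the functions $h\colon\R^d\to V$ of the form
\begin{equation}\label{eq:rep}
h(\x)=\int_{\R^d}e^{\ii\om^\top\x}\,\hat h(\om)\dd\om,
\qquad
\|h\|_s^2\coloneqq\int_{\R^d}w_s(\om)\,|\hat h(\om)|^2\dd\om<\infty .
\end{equation}
The first integral converges absolutely because
$2|\hat h|\le w_s|\hat h|^2+1/w_s$, and $\hat h$ is the Fourier transform
of $h$.\footnote{Another normalization of the transform multiplies
$\|\cdot\|_s^2$ by a constant depending on $d$ and divides $k_s$ by the same
constant. These constants cancel in all our bounds.}
The Sobolev kernel is the real radial kernel
\[
k_s(\x,\x')\coloneqq\int_{\R^d}
\frac{e^{\ii\om^\top(\x-\x')}}{w_s(\om)}\dd\om .
\]
In terms of it, \eqref{eq:rep} reads
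\begin{equation}\label{eq:repro}
\langle h,k_s(\cdot,\x)\y\rangle_s=\y^\top h(\x)\qquad(\y\in V).
\end{equation}
We use \eqref{eq:repro} only to match our notation with that of \cite{src}
and in the lower bound. The Koopman operator of a map $\phi$ is
$\K_\phi h\coloneqq h\circ\phi$.

\subsection{Problem setup}
For $l=1,\dots,L$, let $\W_l\in\R^{d_l\times d_{l-1}}$ be a weight matrix and
$\bb_l(\x)=\x+\ba_l$ a shift. Fix activations
$\sigma_l\colon\R^{d_l}\to\R^{d_l}$ for $l<L$, a final map
$g\colon\R^{d_L}\to\R^m$, and orders $s_l>d_l/2$ for $l=0,\dots,L$. The
networks are
\begin{equation}\label{eq:net}
f=g\circ\Phi,\qquad
\Phi\coloneqq\bb_L\circ\W_L\circ\sigma_{L-1}\circ\cdots\circ
\sigma_1\circ\bb_1\circ\W_1 ,
\end{equation}
with inputs in $\mathcal X\subset\R^{d_0}$. Varying the weights and biases
gives the class $\F$.

\section{Koopman-based Bound of Multi-task Rademacher Complexity}
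\label{sec:main}
Let $\M_1,\dots,\M_T$ be positive semi-definite $m\times m$ matrices. They
are diagonal in \cite{src}, but we need this only in
Section~\ref{sec:sharp}. The space assigned to task $t$ is the one with
kernel $k_s\M_t$. By \eqref{eq:repro}, it consists of the functions
$\M_t^{1/2}h_t$ with $h_t\in H^s(\R^d,\ran\M_t)$, normed by $\|h_t\|_s$. In
the coordinates $h=(h_1,\dots,h_T)$, the direct sum $H^{\oplus s}$ of the
task spaces is therefore the ordinary Sobolev space $H^s(\R^d,V)$, where
$V\coloneqq\bigoplus_t\ran\M_t$. The $\R^m$-valued function represented by
$h$ is
\[
\B h\coloneqq\sum_{t=1}^T\M_t^{1/2}h_t,
\qquad\text{and}\qquad
\B\B^\top=\sum_{t=1}^T\M_t\eqqcolon\M,\quad \Tr\M=\tau .
\]
Composition commutes with multiplication by constant matrices, so Koopman
operators keep their form and their norms in these coordinates. We work
under the two assumptions of \cite{src}.

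\begin{assumption}\label{as:g}
We have $g=\B u$ for a given $u\in H^{s_L}(\R^{d_L},V)$, so that
$\|g\|_{H^{\oplus s_L}}=\|u\|_{s_L}$. Each $\K_{\sigma_l}$ is a bounded
operator on $H^{s_l}(\R^{d_l},V)$.
\end{assumption}
\begin{assumption}\label{as:k}
The constant $\kappa$ satisfies
$k_{s_0}(\x,\x)=\int w_{s_0}(\om)^{-1}\dd\om\le\kappa$.
\end{assumption}

\subsection{Bound for invertible weight matrices}
Let $d_0=\dots=d_L=d$ and $C,D>0$. Let $\F_{\rm inv}$ consist of the networks
whose weights all lie in
\[
\mathcal W^{C,D}\coloneqq
\{\W\in\R^{d\times d}:\|\W\|\le C,\ |\det\W|\ge D\}.
\]
Weight classes are always taken to be nonempty. The layer factor of
\cite{H24,src} is
\[
\beta_{r,s}(\W)\coloneqq\frac1{|\det\W|^{1/2}}\,
\sup_{\om\in\R^d}
\left(\frac{(1+|\W^\top\om|^2)^{r}}{(1+|\om|^2)^{s}}\right)^{1/2}.
\]

\begin{theorem}\label{thm:inv}
Under Assumptions~\ref{as:g} and~\ref{as:k},
\[
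\eR(\F_{\rm inv})\le\sqrt{\frac{\kappa\tau}{n}}\;\|g\|_{H^{\oplus s_L}}
\sup_{\W_l\in\mathcal W^{C,D}}\prod_{l=1}^L\beta_{s_{l-1},s_l}(\W_l)
\prod_{l=1}^{L-1}\|\K_{\sigma_l}\| .
\]
\end{theorem}

\begin{proof}
Write the right-hand side as $\Lambda\sqrt{\kappa\tau/n}$. We may assume
$\Lambda<\infty$.

\emph{Step 1: substitute an affine map into \eqref{eq:rep}.} This gives
\[
h(\W\x+\ba)=\int e^{\ii(\W^\top\om)^\top\x}\,
e^{\ii\om^\top\ba}\,\hat h(\om)\dd\om .
\]
Under the change of variables $\om\mapsto\W^\top\om$, we read off that the
transform of $h(\W\cdot+\ba)$ at $\W^\top\om$ has modulus
$|\hat h(\om)|/|\det\W|$, and that
\begin{equation}\label{eq:layer}
\|h(\W\cdot+\ba)\|_r^2
=\frac1{|\det\W|}\int w_r(\W^\top\om)\,|\hat h(\om)|^2\dd\om
\le\beta_{r,s}(\W)^2\,\|h\|_s^2 .
\end{equation}
Composing with $\sigma_l$ multiplies the norm by at most
$\|\K_{\sigma_l}\|$. Passing from $u$ through the layers, we find that every
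$f\in\F_{\rm inv}$ equals $\B h$, where $h=u\circ\Phi$ satisfies
$\|h\|_{s_0}\le\Lambda$.

\emph{Step 2: substitute the sample into \eqref{eq:rep}.} Put
$S(\om)\coloneqq\sum_ie^{\ii\om^\top\x_i}\B^\top\eps_i$ and let $\lambda>0$.
Applying $2ab\le a^2+b^2$ in each coordinate gives
$2|S^\top\hat h|\le\lambda w_{s_0}|\hat h|^2+|S|^2/(\lambda w_{s_0})$. Hence
\begin{equation}\label{eq:sample}
2\Big|\sum_{i=1}^n\eps_i^\top f(\x_i)\Big|
=2\Big|\int S(\om)^\top\hat h(\om)\dd\om\Big|
\le\lambda\Lambda^2+\frac1\lambda\int\frac{|S(\om)|^2}{w_{s_0}(\om)}\dd\om .
\end{equation}
The right-hand side does not involve $f$. The $nm$ signs are orthonormal
random variables, so $\E|S(\om)|^2=n\Tr(\B\B^\top)=n\tau$ for every $\om$.
Therefore $2n\,\eR(\F_{\rm inv})\le\lambda\Lambda^2+n\kappa\tau/\lambda$.
The infimum of this over $\lambda$ is $2\Lambda\sqrt{n\kappa\tau}$.
\end{proof}

For equal orders, the inequality
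$1+|\W^\top\om|^2\le\max(1,C^2)(1+|\om|^2)$ makes the bound explicit.

\begin{corollary}\label{cor:equal}
If $s_0=\dots=s_L=s$, then
\[
\eR(\F_{\rm inv})\le\sqrt{\frac{\kappa\tau}{n}}
\left(\frac{\max(1,C^s)}{\sqrt D}\right)^{L}
\|g\|_{H^{\oplus s}}\prod_{l=1}^{L-1}\|\K_{\sigma_l}\| .
\]
\end{corollary}
The exponent $L$ agrees with \cite{H24,MBD}. It is missing from
\cite[Corollary 1]{src}.

\subsection{Bound for injective weight matrices}
Now let $d_0\le\dots\le d_L$, and let $\F_{\rm inj}$ consist of the networks
with $\|\W_l\|\le C$ and $\det(\W_l^\top\W_l)^{1/2}\ge D$ for all $l$. In our
coordinates, the tails of a network are
\[
h_L\coloneqq u\circ\bb_L,\qquad
h_{l-1}\coloneqq h_l\circ\W_l\circ\sigma_{l-1}\circ\bb_{l-1}
\quad(2\le l\le L),
\]
where the subscript now counts layers. Thus $f=\B(h_1\circ\W_1)$. The bound
in \cite{src} involves the restriction ratios
\[
\mathrm G_l\coloneqq
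\frac{\big\|h_l|_{\ran\W_l}\big\|_{s_{l-1}}}{\|h_l\|_{s_l}},
\]
with the numerator computed in orthonormal coordinates on $\ran\W_l$. As is
implicit there, the numerators are assumed finite. We set $\mathrm G_l=0$ if
$h_l=0$. Since these ratios depend on the biases as well as the weights, the
outer supremum below runs over all parameters allowed in $\F_{\rm inj}$.

\begin{theorem}\label{thm:inj}
Under Assumptions~\ref{as:g} and~\ref{as:k},
\begin{align*}
\eR(\F_{\rm inj})\le{}&\sqrt{\frac{\kappa\tau}{n}}\;\|g\|_{H^{\oplus s_L}}
\prod_{l=1}^{L-1}\|\K_{\sigma_l}\|\\
&\cdot\sup\prod_{l=1}^L\frac{\mathrm G_l}{\det(\W_l^\top\W_l)^{1/4}}
\sup_{\om\in\ran\W_l}
\left(\frac{1+|\W_l^\top\om|^2}{1+|\om|^2}\right)^{s_{l-1}/2}.
\end{align*}
\end{theorem}

\begin{proof}
Write $\W_l=\mathbf Q\mathbf R$, where the columns of $\mathbf Q$ form an
orthonormal basis of $\ran\W_l$ and $\mathbf R$ is invertible. With
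$r=s_{l-1}$, inequality \eqref{eq:layer} gives
\[
\|h_l\circ\W_l\|_r\le\beta_{r,r}(\mathbf R)\,\|h_l\circ\mathbf Q\|_r
=\beta_{r,r}(\mathbf R)\,\mathrm G_l\,\|h_l\|_{s_l}.
\]
Because $\mathbf R^\top\mathbf R=\W_l^\top\W_l$ and
$\mathbf R^\top=\W_l^\top\mathbf Q$, the number
$\beta_{r,r}(\mathbf R)\mathrm G_l$ is the $l$-th factor in the second line
of the theorem. By \eqref{eq:layer} with $\W=\mathbf I$, shifts do not
increase norms. So $\|h_L\|_{s_L}\le\|u\|_{s_L}$ and
$\|h_{l-1}\|_r\le\|\K_{\sigma_{l-1}}\|\,\|h_l\circ\W_l\|_r$. If the asserted
bound is $\Lambda\sqrt{\kappa\tau/n}$, these inequalities combine to
$\|h_1\circ\W_1\|_{s_0}\le\Lambda$, and Step 2 applies unchanged.
\end{proof}

\subsection{Optimality of the task factor}\label{sec:sharp}
The upper bounds are now proved. It remains to show that they contain the
printed theorems for all output matrices for which those theorems are true.
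We build a final map that stores every sign pattern equally often, and let a
permutation matrix send most inputs to their own patterns.

\begin{theorem}\label{thm:sharp}
Let $\M_1,\dots,\M_T$ be diagonal with $\tau>0$, and let $0<\theta<1$. There
are a dimension $d$, an order $s=s_0=s_1$, a final map $g\ne0$ and a sample
such that, for $L=1$, $C=D=1$ and $\kappa=k_s(\x,\x)$, all layer factors
equal $1$ and
\[
\eR(\F_{\rm inv})\ge\theta\sqrt{\frac{\kappa\tau}{n}}\;\|g\|_{H^{\oplus s}} .
\]
\end{theorem}

\begin{proof}
The class $\mathcal W^{1,1}$ is the orthogonal group, on which
$\beta_{s,s}=1$. For a positive integer $N$, take $n=d=s=2^mN$, and let
$\bv_1,\dots,\bv_n$ list each element of $\{-1,1\}^m$ exactly $N$ times. Let
$\x_i=\rho\,\mathbf e_i\in\mathcal X\coloneqq[0,\rho]^d$, where the
$\mathbf e_i$ are the standard basis vectors. These points are equidistant,
so $k_s(\x_i,\x_j)$ has a common value $\delta$ for $i\ne j$. By the
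Riemann--Lebesgue lemma, $\delta\to0$ as $\rho\to\infty$, and we may assume
$\delta<\kappa$. Put
\[
u\coloneqq\sum_{j=1}^nk_s(\cdot,\x_j)\,\B^\top\bv_j,\qquad g\coloneqq\B u .
\]
Since $\sum_j\bv_j=0$, we have $u(\x_j)=(\kappa-\delta)\B^\top\bv_j$. Since
$\M$ is diagonal, sign vectors satisfy $\bv^\top\M\bv=\tau$ and
$\bv^\top\M\bv'\ge-\tau$. Using \eqref{eq:repro}, we obtain
\[
g(\x_j)=(\kappa-\delta)\M\bv_j,\qquad
\|u\|_s^2=\sum_{j=1}^n\bv_j^\top\B u(\x_j)=(\kappa-\delta)\,n\tau .
\]

Let $N_{\bv}$ be the number of $i$ with $\eps_i=\bv$. There is a permutation
$\pi$ with $\bv_{\pi(i)}=\eps_i$ for all but
$Z\coloneqq\frac12\sum_{\bv}|N_{\bv}-N|$ indices. The network with zero bias
and weight matrix $\mathbf e_i\mapsto\mathbf e_{\pi(i)}$ satisfies
\[
\sum_{i=1}^n\eps_i^\top f(\x_i)
=(\kappa-\delta)\sum_{i=1}^n\eps_i^\top\M\bv_{\pi(i)}
\ge(\kappa-\delta)\,\tau\,(n-2Z).
\]
Each $N_{\bv}$ is binomial with mean $N$ and variance at most $N$. Hence
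$2\,\E Z\le2^m\sqrt N=n/\sqrt N$, and
\[
\eR(\F_{\rm inv})\ge(\kappa-\delta)\,\tau\Big(1-\frac1{\sqrt N}\Big)
=\Big(1-\frac1{\sqrt N}\Big)\sqrt{1-\frac\delta\kappa}\,
\sqrt{\frac{\kappa\tau}{n}}\;\|u\|_s .
\]
Choose first $N$ and then $\rho$ large enough.
\end{proof}

\begin{corollary}\label{cor:printed}
Fix diagonal output matrices. Theorems 2 and 3 of \cite{src} as printed, that
is, Theorems~\ref{thm:inv} and~\ref{thm:inj} with $T\sqrt{\kappa U_0/n}$ in
place of $\sqrt{\kappa\tau/n}$, hold for all architectures and samples if and
only if $\tau\le T^2U_0$.
\end{corollary}

\begin{proof}
If $\tau\le T^2U_0$, apply Theorems~\ref{thm:inv} and~\ref{thm:inj}.
Otherwise apply Theorem~\ref{thm:sharp} with $\theta>T\sqrt{U_0/\tau}$. In
that example $\F_{\rm inj}=\F_{\rm inv}$ and $\mathrm G_1=1$, so both printed
bounds fail.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[(i)]
\item The condition $\tau\le T^2U_0$ holds if $\Tr\M_t\le T^4$ for all $t$,
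in particular for matrices of trace one. Scaling shows why some condition is
needed. Replacing each $\M_t$ by $c\M_t$, with the task functions fixed,
leaves the network class unchanged and multiplies the printed bound by
$c^{-1/4}$.

\item The Fourier integrals in \cite{src} are written without the weights
$\M_t^{-1}$, but the proof there uses the reproducing property of
$k_s\M_t$. That property forces the norm used here, which is also the norm
of \cite{MBD}. The failure of the printed bound does not depend on this
choice. It occurs already for $T=1$ and $\M_1=\mathbf I_2$, where the two
norms coincide.

\item The proofs use $g$ only through an upper bound on its norm. They
therefore allow $g$ to range over a ball, as in \cite{MBD}, with the radius
in place of $\|g\|_{H^{\oplus s_L}}$ and with $g$ included in the outer
supremum of Theorem~\ref{thm:inj}. To measure $g$ in the space of the summed
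kernel $k_s\M$, apply the theorems to the single matrix $\M$. This leaves
$\tau$ unchanged.

\item The notation of \cite{src} lets the scalar kernel depend on the task,
although its proof uses the weight $w_s$ for all tasks. Suppose that task $t$
has at layer $l$ a kernel with positive, even, integrable spectral density
$1/w_{t,l}$, and that $\int1/w_{t,0}\le\kappa$. Use the weight $w_{t,l}$ on
the $t$-th block of coordinates in \eqref{eq:layer} and \eqref{eq:sample}.
The ratio in the layer factor becomes
$\max_tw_{t,l-1}(\W_l^\top\om)/w_{t,l}(\om)$, and the last integral in
\eqref{eq:sample} has expectation
$n\sum_t\Tr(\M_t)\int1/w_{t,0}\le n\kappa\tau$. For kernels $c_tk_{s_l}$ with
$c_t>0$, this gives Theorem~\ref{thm:inv} exactly as stated.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:concl}
The multi-task Koopman bound follows from a change of variables in a Fourier
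integral and one quadratic inequality. The tasks enter only through the mean
square of a random exponential sum, and the resulting factor $\sqrt\tau$ is
the best possible. Our extremal example has orthogonal weights and a width
equal to the sample size. It leaves open how far the bound can be improved
when the width and depth are fixed and the sample grows.

\end{document}
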